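# Impartial Actual Causality for Computational Ethics: an Intractability Theorem under a Factoring Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that assesses actions ethically must know which of them caused a harm, and the answer should not rest on arbitrary choices. Sarmiento et al. implement one such causal inquiry, Wright's NESS test, for triggering conditions in a normal form that can be exponentially large. We ask whether any definition of causation can be implemented efficiently without this restriction. Call an inquiry *impartial* if its verdicts depend neither on the names of the actions nor on which of several equivalent formulas expresses a triggering condition. Assume that factoring Blum integers is subexponentially hard for circuits. We prove that every impartial inquiry computable by quasi-polynomial circuits on all negation-free triggering conditions fails on a basic case of overdetermination. When a harm is triggered by a majority of sufficiently many simultaneous actions, a contributor receives exactly the verdict it would receive as a bystander. This covers degrees of responsibility and shares of damages as well as yes-or-no verdicts. We also show unconditionally, for such one-step scenarios, that giving up either half of impartiality allows a polynomial-time test which reports only NESS-causes, and enough of them to account for the harm.

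## 1 Introduction

We seek to determine whether an artificial agent can conduct a causal inquiry that is both free of arbitrary choices and computationally feasible. The question comes from computational ethics. Following Wright (1985), Sarmiento et al. (2022) separate the search for causes from the assignment of responsibility. They require this search to be factual, to be independent of policy choices, and to cope with overdetermination. To that end they formalise Wright's NESS test (necessary element of a sufficient set) in an action language and translate it into answer set programming. Their soundness and completeness theorems concern formulas in a minimal disjunctive normal form.

Beyond that normal form one expects the test to be hard, as other definitions of causation are known to be. Yet the hardness of one definition leaves open that another will do better. Since there is no agreed definition, an implementer needs to know whether the requirements themselves are compatible.

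The purpose of this paper is to show that they are not, if factoring is subexponentially hard. From independence of policy choices we retain only two invariance principles: renaming the actions does not change the verdicts, and neither does rewriting a triggering condition as an equivalent formula. Theorem 1 states that an efficient inquiry obeying both cannot tell a member of a large majority from a bystander. Nothing else is assumed about what a cause is.

Section 2 presents the difficulty on a pollution example, and Section 3 fixes the fragment of the action language that we need. Section 4 defines impartial inquiries and discusses earlier work. Section 5 gives the intractability theorem and the main steps towards it. Section 6 shows what becomes possible when its hypotheses are relaxed, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Overdetermination in Computational Ethics

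The following examples enlarge the two-factory example of Sarmiento et al.

**Example 1** (*pollution: quota*). A village draws its water from a lake. On the same day, 101 factories each discharge one unit of waste into it. The treatment plant fails as soon as 51 units are present.

**Example 2** (*pollution: bystander*). Everything is as in Example 1, except that the last factory discharges into another basin. The plant fails as soon as 51 of the other 100 factories have discharged.

The last factory contributes to the harm in Example 1 and has nothing to do with it in Example 2. The But-for test misses the difference, since no single discharge is necessary in either example. The NESS test sees it, since only in Example 1 does that factory belong to a minimal sufficient set.

However, the disjunctive normal form of the condition in Example 1 has more than $10^{29}$ terms, so an implementation must accept other formulas. Two cheap procedures suggest themselves.

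The first propagates causes from true subformulas to the true formulas containing them, as the program of Sarmiento et al. does. Outside the normal form, its answer depends on the wording. It reports a second cause for $w_1\vee(w_1\wedge w_2)$ which it does not report for the equivalent formula $w_1$.

The second goes through the factories in turn and discards each one that the remaining ones do not need. It is indifferent to wording, but in Example 1 it accuses the last 51 factories on the list.

Each procedure thus lets an arbitrary choice decide who caused the harm. We shall see that, under a factoring assumption, so does every efficient procedure that separates large instances of the two examples.

## 3 Action Language Fragment

In the language of Sarmiento et al., fluents describe states and events change them. Events are either actions, which agents perform, or exogenous events, which occur when their triggering condition holds. Triggering conditions are built from fluent literals with $\wedge$ and $\vee$. We need only scenarios with one step of concurrent actions. A lower bound for them applies to every framework that contains them.

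We write $[N]=\{1,\dots,N\}$ and take logarithms in base 2.

**Definition 1** (case $\chi$). A *case* is a couple $\chi=(V,\psi)$, where $V=[N]$ and the *trigger* $\psi$ is a formula built with $\wedge$ and $\vee$ from fluents $w_v$, $v\in V$. Its size $|\chi|$ is the length of its binary encoding, with $N$ written in unary.

A case describes the following scenario. All fluents are initially false. For each $v\in V$, an action whose only effect is $w_v$ is performed at time 0, and we identify this action with $v$. An exogenous event, the harm, has triggering condition $\psi$ and therefore occurs at time 1.

For $Y\subseteq V$, let $\psi(Y)\in\{0,1\}$ be the value of $\psi$ when exactly the fluents $w_v$ with $v\in Y$ are true. This function is monotone, with $\psi(\varnothing)=0$ and $\psi(V)=1$. For a permutation $\pi$ of $V$, the formula $\pi\psi$ is obtained by replacing each $w_v$ with $w_{\pi(v)}$.

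**Definition 2** (backing, blocker, NESS-cause). A *backing* is a minimal set $W$ with $\psi(W)=1$. A *blocker* is a minimal set $U$ with $\psi(V\setminus U)=0$. An action is a *NESS-cause* if it belongs to a backing.

On cases, this is the notion of cause of Sarmiento et al. Call $Y\subseteq V\setminus\{v\}$ a *pivot* for $v$ if $\psi(Y)=0$ and $\psi(Y\cup\{v\})=1$. An action is a NESS-cause iff it has a pivot. Indeed, a backing $W\ni v$ gives the pivot $W\setminus\{v\}$, and for a pivot $Y$ every backing inside $Y\cup\{v\}$ contains $v$. Members of a blocker $U$ have the pivot $V\setminus U$, so they are NESS-causes too.

For $1\le k\le|U|$, let $\theta_k(U)$ be a negation-free formula stating that at least $k$ of the fluents $w_u$, $u\in U$, are true. Such formulas exist with size polynomial in $|U|$ (Valiant, 1984).

**Example 3** (*pollution: formalisation*). For $1\le k\le n-1$, let
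$$\chi^+_{n,k}=\big([n+1],\ \theta_{k+1}([n+1])\big),\qquad \chi^-_{n,k}=\big([n+1],\ \theta_{k+1}([n])\big).$$
Action $n+1$ counts towards the quota in the first case and is absent from the trigger in the second. Examples 1 and 2 are $\chi^+_{100,50}$ and $\chi^-_{100,50}$.

## 4 Impartial Causal Inquiry

**Definition 3** (inquiry). An *inquiry* is any function $R$ assigning a binary string $R(\chi,v)$, the *verdict*, to each case $\chi$ and each of its actions $v$. A *test* is an inquiry with verdicts in $\{0,1\}$, and it *names* the actions whose verdict is 1.

A verdict may thus encode a judgement of causation, a degree of responsibility or a share of damages.

**Definition 4** (impartiality). An inquiry $R$ is:

- *extensional* if $R((V,\psi),v)=R((V,\psi'),v)$ whenever $\psi$ and $\psi'$ are equivalent;
- *anonymous* if $R((V,\pi\psi),\pi(v))=R((V,\psi),v)$ for every permutation $\pi$ of $V$;
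- *impartial* if it is both.

**Definition 5** (quasi-polynomial inquiry). We write $\mathrm{qp}(s)$ for any bound of the form $2^{(\log s)^{O(1)}}$. An inquiry is *quasi-polynomial* if Boolean circuits of size $\mathrm{qp}(s)$ compute it on the cases of size at most $s$.

This includes every inquiry computed in polynomial or quasi-polynomial time, deterministically or with bounded error. The circuits receive the trigger itself and may analyse it in any way.

Extensionality does not deny that mechanisms matter. Caltais et al. (2026) show that equivalent fault trees can have different causes when each gate stands for an event. Our cases have no intermediate events, and subformulas are only a way of writing one condition.

In the structural equations framework, a case is a model with one variable per action and one equation for the harm. An equation is a function, so every definition in that framework which ignores the names of variables yields an impartial inquiry. This is so for the Halpern–Pearl definitions (Halpern, 2016), the counterfactual NESS definition (Beckers, 2021) and the degree of responsibility (Chockler and Halpern, 2004). The But-for test, the NESS test and the Shapley value are impartial as well.

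The complexity of particular definitions has been studied by Eiter and Lukasiewicz (2002), Aleksandrowicz et al. (2017) and Caltais et al. (2026). For numerical verdicts, Deng and Papadimitriou (1994) prove hardness of the Shapley value, and Barceló et al. (2025) treat whole families of indices that average marginal contributions. These arguments use the expression defining the verdict. We have no such expression, and do not know what $R$ answers on the instances that a reduction builds.

Our problem is therefore closer to the search for a complexity-theoretic analogue of Rice's theorem (Barak et al., 2012). Borchert and Stephan (2000) obtain hardness for non-trivial properties of circuits that depend only on the number of satisfying assignments. Such properties are invariant under all permutations of the assignments, whereas anonymity only permutes the variables. Impagliazzo et al. (2017) derive satisfiability algorithms from easy semantic properties that are highly sensitive at a function with small circuits. An impartial inquiry is not assumed to be sensitive, and the insensitive case is the main part of our proof. Symmetry is also a classical source of query lower bounds (Rivest and Vuillemin, 1976), but these do not constrain an algorithm that reads the formula. We know of no earlier lower bound for such algorithms that uses only the two principles of Definition 4.

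## 5 Intractability of Impartial Inquiries

Let $\mathrm{Blum}_m$ be the distribution of the product of two distinct, uniformly chosen $m$-bit primes congruent to 3 modulo 4. We use the following standard assumption.

**Assumption F** (subexponential hardness of factoring). There is $\varepsilon>0$ such that, for all large $m$, no circuit of size $2^{m^\varepsilon}$ factors $M\sim\mathrm{Blum}_m$ with probability at least $2^{-m^\varepsilon}$.

**Theorem 1** (contributors and bystanders). *Under Assumption F, for every impartial quasi-polynomial inquiry $R$ there is a constant $C$ such that*
$$R(\chi^+_{n,k},\,n+1)=R(\chi^-_{n,k},\,n+1)$$
*whenever $n\ge C$ and $\min(k,n-k)\ge(\log n)^C$.*

Treating quotas as a special case does not help. An extensional inquiry must return the same verdict on every formula equivalent to a quota, however it is written.

**Corollary 1** (causes and shares). *Under Assumption F, no impartial inquiry of either of the following kinds is quasi-polynomial:*

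1. *a test that never names an action whose fluent is absent from the trigger, and that names some action in $\chi^+_{2k,k}$ for infinitely many $k$;*
2. *an inquiry whose verdicts are rational shares summing to 1, with share 0 for every action whose fluent is absent from the trigger.*

*Proof.* By impartiality, all actions of $\chi^+_{2k,k}$ receive the same verdict. Hence, for infinitely many $k$, action $2k+1$ is named there, or has share $1/(2k+1)$. In $\chi^-_{2k,k}$ it is not named, or has share 0. This contradicts Theorem 1. ∎

We now describe the proof of Theorem 1. For the rest of this section, let $R$ be impartial and quasi-polynomial, and let $(n,k)$ be a pair for which the two verdicts differ. Let $X$ be the set of $k$-element subsets of $[n]$, which we call *coalitions*. Constants hidden in $O(\cdot)$ and $\mathrm{qp}(\cdot)$ never depend on $n$ or $k$.

The first step interpolates between the two cases, by letting action $n+1$ complete only some of the coalitions.

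**Proposition 1** (invariant property). *There is a map $P$ from subsets of $X$ to $\{0,1\}$ such that $P(\varnothing)=0$, $P(X)=1$, and $P(\pi H)=P(H)$ for every permutation $\pi$ of $[n]$. Given a formula $\varphi$ of size $z$ over $w_1,\dots,w_n$, possibly with negations, a circuit of size $\mathrm{qp}(z+n)$ computes $P(\{x\in X:\varphi(x)=1\})$.*

A *labelling* is a map $\omega:X\to\{0,\dots,2^{3n}-1\}$. Permutations act on labellings by $(\pi\omega)(x)=\omega(\pi^{-1}x)$. The second step uses $P$ to elect a coalition from a labelling, without regard to names.

**Proposition 2** (election). *There is a map $L$ from labellings to subsets of $[n]$ such that:*

- *(a) $L(\pi\omega)=\pi L(\omega)$ for all $\pi$ and $\omega$;*
- *(b) $L(\omega)\in X$ whenever $\omega$ is injective;*
- *(c) given formulas of total size $z$ for the $3n$ bits of $\omega$, a circuit of size $\mathrm{qp}(z+n)$ computes $L(\omega)$.*

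Let $\omega$ be a uniformly random labelling. For $B\subseteq X$, let $\omega^B$ be obtained by redrawing the labels on $B$ independently, and put
$$\eta(B)=\Pr[L(\omega)\ne L(\omega^B)].$$
The third step is a dichotomy.

**Proposition 3** (sensitive or stable). *For each integer $\lambda\ge1$, at least one of the following holds.*

- *Sensitive case: for a uniformly random affine map $h:\mathbb F_2^n\to\mathbb F_2^\lambda$ and every $z\in\mathbb F_2^\lambda$, we have $\mathbb E_h\,\eta(X\cap h^{-1}(z))\ge 1/8$.*
- *Stable case: for every $B\subseteq X$, we have $\eta(B)\le 1/4+2^\lambda|B|/|X|$.*

Either case lets us factor an integer $M=pq$.

In the sensitive case, we redraw the labels of the coalitions that hash to a divisor of $M$ with a prescribed bit. A change in the election reveals that bit. This follows the ideas of Valiant and Vazirani (1986) and Impagliazzo et al. (2017).

In the stable case, we use the identity $g^{M+1}\equiv g^{p+q}\pmod M$, as do Håstad et al. (1993). It allows us to write down two labellings that almost coincide after the actions are renamed by $\pi^{p+q}$, for a suitable permutation $\pi$, although we do not know $p+q$. By (a) and stability, the two elected coalitions are likely to differ by that renaming, which discloses $p+q$. A related link between shift-respecting choices and short discrete logarithms appears in Dinur et al. (2018) and Boyle et al. (2022), for algorithms that make few queries.

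Random labellings have no short formulas, so in both cases we replace them with pseudorandom ones. Extensionality justifies this, because it allows $L$ to be computed from a truth table as well as from a short formula. This is the natural proofs argument of Razborov and Rudich (1997).

## 6 Tractable Causal Inquiries

The constructions of this section need no hardness assumption. The first shows that the polylogarithmic bound in Theorem 1 is the right one.

**Proposition 4** (extreme quotas). *For every integer $C\ge1$, some impartial test runs in quasi-polynomial time, names only NESS-causes, and names every action of $\chi^+_{n,k}$ whenever $\min(k,n-k)\le(\log n)^C$.*

*Proof.* In a case with $N$ actions, enumerate the sets of size at most $\lceil\log N\rceil^C+1$, and name the members of those that are backings or blockers. In $\chi^+_{n,k}$, every set of size $k+1$ is a backing and every set of size $n-k+1$ is a blocker. ∎

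We next ask what can be kept on all cases.

**Definition 6** (adequate test). A test is *adequate* if, in every case:

- it names only NESS-causes;
- the set of named actions contains a backing and a blocker;
- two actions receive the same verdict whenever exchanging them gives an equivalent trigger.

The named actions then suffice for the harm, and without them it would not have occurred. An adequate test names all the factories in Example 1, and all but the bystander in Example 2.

**Theorem 2** (trilemma). *Consider the three properties of being extensional, being anonymous, and being computable in deterministic polynomial time. For any two of them, some adequate test has both. Under Assumption F, no adequate test has all three, even if polynomial time is relaxed to quasi-polynomial circuit size.*

Theorem 2 separates two forms of equality. Treating interchangeable actions alike within a case is cheap. Anonymity also compares different cases, and it is this comparison that conflicts with extensionality and efficiency. The separation persists if we ask that every symmetry of a case be respected, and not only the exchanges of two actions.

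**Theorem 3** (all symmetries within a case). *There is an adequate extensional test $R$, computed by circuits of polynomial size, such that $R((V,\psi),\pi(v))=R((V,\psi),v)$ whenever $\pi\psi$ is equivalent to $\psi$.*

## 7 Conclusion

We have shown that, under a factoring assumption, an efficient causal inquiry for general triggering conditions cannot both recognise large-scale overdetermination and be independent of names and wording. The result concerns every definition at once, so it cannot be avoided by revising the NESS test. A designer must restrict the form of triggering conditions, as Sarmiento et al. do, or accept a worst-case cost beyond quasi-polynomial, or let a convention influence some verdicts. Theorem 2 shows that, in one-step scenarios, the last option need never accuse a bystander or leave a harm unexplained.

Two questions remain open. The first is whether Assumption F can be replaced by the hardness of NP or by the existence of one-way functions. The stable case of our proof uses algebraic structure, and the result says nothing about quantum algorithms. The second is which restricted classes of triggering conditions admit efficient tests that are impartial and adequate.

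# Appendix

## Proofs of the Election Propositions

**Proof of Proposition 1.** For $H\subseteq X$ and $Y\subseteq[n+1]$, let $f_H(Y)=1$ iff
$$|Y\cap[n]|\ge k+1,\qquad\text{or}\qquad n+1\in Y\ \text{ and }\ Y\cap[n]\in H.$$

Suppose that $\varphi$ defines $H$ on $X$. We remove negations as in Berkowitz (1982): push them to the leaves and replace each $\neg w_i$ with $\theta_k([n]\setminus\{i\})$. These two formulas agree on every coalition, so the resulting formula $\varphi^+$ agrees with $\varphi$ on $X$. Hence
$$\psi_H=\theta_{k+1}([n])\ \vee\ \big(w_{n+1}\wedge\theta_k([n])\wedge\varphi^+\big)$$
is a trigger computing $f_H$. A circuit of size polynomial in $z+n$ builds it from $\varphi$.

Set $P(H)=1$ iff $R(([n+1],\psi_H),n+1)\ne R(\chi^-_{n,k},n+1)$. By extensionality this does not depend on the choice of $\varphi$, and it is computable within the stated size.

The functions $f_\varnothing$ and $f_X$ are those of the triggers of $\chi^-_{n,k}$ and $\chi^+_{n,k}$. Thus $P(\varnothing)=0$ and $P(X)=1$. Finally, extend a permutation $\pi$ of $[n]$ by fixing $n+1$. Then $\pi\psi_H$ computes $f_{\pi H}$, so impartiality gives $P(\pi H)=P(H)$. ∎

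**Proof of Proposition 2.** Let $H_t=\{x\in X:\omega(x)<t\}$, so that $P(H_0)=0$ and $P(H_{2^{3n}})=1$. Bisect the interval $[0,2^{3n}]$ repeatedly, keeping the value 0 at its left end and 1 at its right end. After $3n$ steps we have an integer $t$ with $P(H_t)=0$ and $P(H_{t+1})=1$. This does not require $P$ to be monotone. Define
$$L(\omega)=\Big\{i\in[n]:\ P\big(H_t\cup\{x\in X:\omega(x)=t,\ i\in x\}\big)=1\Big\}.$$

(a) Replacing $\omega$ with $\pi\omega$ replaces each $H_t$ with $\pi H_t$, so the bisection returns the same $t$. The set tested for $\pi\omega$ and $\pi(i)$ is the image under $\pi$ of the set tested for $\omega$ and $i$.

(b) If $\omega$ is injective, $H_{t+1}\setminus H_t$ consists of exactly one coalition $x$. The set tested for $i$ is $H_{t+1}$ if $i\in x$, and $H_t$ otherwise. Thus $L(\omega)=x$.

(c) We evaluate $P$ on $4n$ sets, each defined by a formula of size polynomial in $z+n$. ∎

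A uniformly random labelling fails to be injective with probability at most $|X|^2/2^{3n}\le2^{-n}$. By (a), all coalitions are equally likely to be elected. Therefore, for every $D\subseteq X$,
$$\Pr[L(\omega)\in X\setminus D]\ \ge\ 1-2^{-n}-|D|/|X|.\tag{1}$$

**Proof of Proposition 3.** We use the spectral sample from the theory of noise sensitivity (Benjamini et al., 1999). View labellings as elements of $(\mathbb F_2^{3n})^X$. For $y\subseteq[n]$, let $I_y$ be the indicator of $L(\omega)=y$, with Fourier expansion
$$I_y(\omega)=\sum_\alpha\widehat I_y(\alpha)(-1)^{\alpha\cdot\omega}.$$
By Parseval's identity, $\sum_{y,\alpha}\widehat I_y(\alpha)^2=\sum_y\Pr[L(\omega)=y]=1$. Draw $(y,\alpha)$ with probability $\widehat I_y(\alpha)^2$, and let $S=\{x\in X:\alpha(x)\ne0\}$. Proposition 2(a) gives $\widehat I_{\pi y}(\pi\alpha)=\widehat I_y(\alpha)$, so the law of $S$ is invariant under permutations of $[n]$.

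The expectation of $(-1)^{\alpha\cdot\omega+\beta\cdot\omega^B}$ is 1 if $\alpha=\beta$ and $\alpha$ vanishes on $B$, and is 0 otherwise. Consequently,
$$1-\eta(B)=\sum_y\mathbb E\big[I_y(\omega)I_y(\omega^B)\big]=\Pr[S\cap B=\varnothing].\tag{2}$$

*Case 1: $\Pr[|S|>2^\lambda]\ge1/4$.* Fix $S$ with $|S|>2^\lambda$, and let $J=|S\cap h^{-1}(z)|$. The values of $h$ are uniform and pairwise independent, so $\mathbb EJ>1$ and $\mathbb E[J^2]\le\mathbb EJ+(\mathbb EJ)^2$. By Cauchy–Schwarz,
$$\Pr[J>0]\ge(\mathbb EJ)^2/\mathbb E[J^2]\ge1/2.$$
Averaging over $S$ and using (2) gives the sensitive case.

*Case 2: $\Pr[|S|>2^\lambda]<1/4$.* The numbers $\Pr[x\in S\text{ and }|S|\le2^\lambda]$, for $x\in X$, sum to at most $2^\lambda$. They are all equal, since permutations act transitively on $X$. Each is therefore at most $2^\lambda/|X|$. A union bound over $B$ and (2) give the stable case. ∎

## Proof of the Intractability Theorem

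Suppose that Assumption F holds and that the conclusion of Theorem 1 fails for $R$. For every integer $j$ there is then a pair $(n,k)$ with $n\ge j$ and $\min(k,n-k)\ge(\log n)^j$ on which the two verdicts differ. All asymptotic statements refer to this sequence, and $j$ is taken large. Put
$$\lambda=\lfloor\min(k,n-k)^{1/3}\rfloor.$$
Then $\lambda\to\infty$, $n\ge2\lambda^3$ and $\log n=\lambda^{o(1)}$. In particular, $\mathrm{qp}(n)\le2^{\lambda^{o(1)}}$.

We shall construct a random circuit of size $\mathrm{qp}(n)$ that factors either $\mathrm{Blum}_\lambda$ or $\mathrm{Blum}_{4\lambda}$ with probability at least $1/2$. Fixing its random choices by averaging then contradicts Assumption F.

Call a circuit *shallow* if it has fan-in two, size $n^{O(1)}$ and depth $(\log n)^{O(1)}$. A shallow circuit unfolds into formulas of size $\mathrm{qp}(n)$. Comparison, iterated addition, multiplication and division with remainder of $n^{O(1)}$-bit integers have shallow circuits (see Beame et al., 1986). So do the functions computed by constant-depth threshold circuits of size $n^{O(1)}$.

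### Pseudorandom Labellings

We use the factoring-based construction of Naor and Reingold (2004), whose security proof relies on Biham et al. (1999).

**Fact** (Naor and Reingold). For every $\kappa$ there is a distribution on functions $F:\{0,1\}^\kappa\to\{0,1\}$, each computed by a constant-depth threshold circuit of size $\kappa^{O(1)}$, with the following property. An oracle circuit of size $t$ that distinguishes $F$ from a uniformly random function with advantage $1/100$ yields a circuit of size $(t\kappa)^{O(1)}$ that factors $\mathrm{Blum}_\kappa$ with probability $(t\kappa)^{-O(1)}$.

Under Assumption F, there is thus no such distinguisher of size $2^{\kappa^{\varepsilon/2}}$ for large $\kappa$.

An *address map* is a map $u:X\to\{0,1\}^{3n}$. Together with a function $\rho:\{0,1\}^{3n}\to\{0,\dots,2^{3n}-1\}$, it defines the labelling $\rho\circ u$. The tuples used as addresses below have at most $n+8\lambda+2\le3n$ bits and are encoded injectively.

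**Lemma 1** (pseudorandom labellings). *There is a distribution $\mathcal F$ on functions $\rho$ with the following properties.*

- *(a) For all address maps $u_0,u_1$ and every set $E$ of pairs of subsets of $[n]$, the probability that $(L(\rho\circ u_0),L(\rho\circ u_1))\in E$ changes by at most $1/100$ when a uniformly random $\rho$ is replaced with $\rho\sim\mathcal F$.*
- *(b) Suppose that a shallow circuit computes $u(x)$ from $x$ and a string of parameters. For every $\rho$ in the support of $\mathcal F$, a circuit of size $\mathrm{qp}(n)$ computes $L(\rho\circ u)$ from the parameters.*

*Proof.* Consider the following oracle circuit, in which $u_0$, $u_1$ and $E$ are stored as tables. It queries $\rho$ on all values of $u_0$ and $u_1$, writes both labellings as formulas of size $2^{O(n)}$, applies Proposition 2(c), and tests membership in $E$. Its size is $\mathrm{qp}(2^{O(n)})\le2^{n^c}$, for a constant $c$ depending only on $R$.

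Choose an integer $d\ge2$ with $d\varepsilon/2>c$, and let $\kappa=n^d$. Draw $F$ as in the Fact, and let the $i$-th bit of $\rho(s)$ be $F(s,i)$, with the argument padded to length $\kappa$. This defines $\mathcal F$. The oracle circuit above is too small to have advantage $1/100$, which proves (a).

For (b), a shallow circuit computes $\rho(u(x))$ from $x$ and the parameters. Unfold it into formulas, substitute the parameters, and apply Proposition 2(c). ∎

### The Sensitive Case

Suppose that the sensitive case of Proposition 3 holds. Let $M=pq$, where $p<q$ are $\lambda$-bit primes, and fix a bit position $i$. Call $z\in\{0,\dots,2^\lambda-1\}$ *good* if $z>1$, $z^2\le M$, $z$ divides $M$, and the $i$-th bit of $z$ is 1. Only $p$ can be good.

Draw an affine map $h$, read its values as integers, and define
$$u_0(x)=(0,x),\qquad u_1(x)=\begin{cases}(1,x)&\text{if }h(x)\text{ is good},\\(0,x)&\text{otherwise.}\end{cases}$$
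Both maps have shallow circuits with parameter $M$. Draw $\rho\sim\mathcal F$, and use Lemma 1(b) to compare $L(\rho\circ u_0)$ with $L(\rho\circ u_1)$.

If the $i$-th bit of $p$ is 0, then $u_0=u_1$ and the results are equal.

If it is 1, take first $\rho$ uniformly random. The two labellings are then distributed as $(\omega,\omega^B)$ with $B=X\cap h^{-1}(p)$, so the results differ with probability at least $1/8$. By Lemma 1(a), applied for each $h$, they differ with probability greater than $1/10$ when $\rho\sim\mathcal F$.

Repeat the experiment $\lambda$ times independently for each $i$, and output the bit 1 if a difference is seen. This recovers $p$ with probability at least $1-\lambda(9/10)^\lambda\ge1/2$, using a circuit of size $\mathrm{qp}(n)$.

### The Stable Case

We need a renaming that moves almost all coalitions along long cycles, and a residue of even larger order.

**Lemma 2** (long cycles). *There are a permutation $\pi$ of $[n]$, an integer $Q$ with $2^{5\lambda+10}\le Q\le2^{6\lambda-1}$, a $\pi$-invariant set $D\subseteq X$ with $|D|\le2^{-2\lambda}|X|$, and an injective map*
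$$x\mapsto(\mathrm{rep}(x),\mathrm{pos}(x))\in X\times\{0,\dots,Q-1\}$$
*on $X\setminus D$, such that*
$$\mathrm{rep}(\pi x)=\mathrm{rep}(x),\qquad\mathrm{pos}(\pi x)\equiv\mathrm{pos}(x)+1\pmod Q.$$
*Membership in $D$, $\mathrm{rep}$ and $\mathrm{pos}$ have shallow circuits.*

*Proof.* Let $y=n/(12\lambda)\ge\lambda^2/6$. By the prime number theorem, the interval $(y,2y]$ contains at least $6\lambda$ primes. Take distinct primes $\ell_1,\dots,\ell_r$ in it, stopping when their product $Q$ first reaches $2^{5\lambda+10}$. Then $r\le6\lambda$, so $\sum_i\ell_i\le n$. Also $Q\le n\,2^{5\lambda+10}\le2^{6\lambda-1}$.

Let $\pi$ have disjoint cycles $Z_1,\dots,Z_r$ of these lengths and fix all other points. Let $D$ consist of the coalitions that contain some $Z_i$ or are disjoint from some $Z_i$. A uniformly random coalition is disjoint from $Z_i$ with probability at most
$$(1-\ell_i/n)^k\le e^{-k/(12\lambda)}\le e^{-\lambda^2/12}.$$
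The same bound holds for its complement, which has size $n-k\ge\lambda^3$. Hence $|D|/|X|\le12\lambda e^{-\lambda^2/12}\le2^{-2\lambda}$.

For $x\notin D$, the $\ell_i$ rotations of $x\cap Z_i$ are distinct, because $\ell_i$ is prime. Let $s_i(x)$ be the residue modulo $\ell_i$ for which $\pi^{-s_i(x)}(x\cap Z_i)$ is lexicographically least. By the Chinese remainder theorem, define $\mathrm{pos}(x)$ by $\mathrm{pos}(x)\equiv s_i(x)\pmod{\ell_i}$ for all $i$. Put $\mathrm{rep}(x)=\pi^{-\mathrm{pos}(x)}x$.

The map is injective, since $x=\pi^{\mathrm{pos}(x)}\mathrm{rep}(x)$. The two identities follow from $s_i(\pi x)\equiv s_i(x)+1$. A shallow circuit compares all rotations in parallel, which gives $\mathrm{rep}(x)$ and the $s_i(x)$. It obtains $\mathrm{pos}(x)$ as a fixed linear combination of the $s_i(x)$ modulo $Q$. ∎

**Lemma 3** (large order). *For $M\sim\mathrm{Blum}_m$ and $g$ uniform in $\mathbb Z_M^*$, the order of $g$ is at least $2^{3m/2}$ with probability $1-o(1)$.*

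*Proof.* Let $M=pq$ and $G=2^{m/8}$. There are $\Omega(2^m/m)$ admissible primes. The number of pairs with $\gcd(p-1,q-1)>G$ is at most $\sum_{e>G}(2^m/e)^2=O(2^{2m}/G)$, so this event has probability $O(m^2/G)$.

For each divisor $e$ of $p-1$, at most $e$ elements of $\mathbb Z_p^*$ have order $e$. Since $p-1$ has $2^{o(m)}$ divisors, the order of $g$ modulo $p$ is below $(p-1)/G$ with probability at most $2^{o(m)}/G$. The same holds for $q$.

Outside these three events, the order of $g$, which is the least common multiple of its orders modulo $p$ and $q$, is at least
$$(p-1)(q-1)/G^3\ge2^{13m/8-2}\ge2^{3m/2}.\qquad∎$$

Suppose now that the stable case of Proposition 3 holds, and let $M=pq\sim\mathrm{Blum}_{4\lambda}$. Draw $g$ by reducing a random $16\lambda$-bit integer modulo $M$. Its law is within $o(1)$ of the uniform law on $\mathbb Z_M^*$. By Lemma 3, with probability $1-o(1)$ it is a unit of order at least $2^{6\lambda}$. Fix such $M$ and $g$.

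Let $a=p+q<2^{4\lambda+1}$. Since $M+1-a=(p-1)(q-1)$, the computable residue $\gamma=g^{M+1}\bmod M$ equals $g^a\bmod M$. For $b\in\{0,1\}$, define
$$u_b(x)=\begin{cases}\big(0,\ \mathrm{rep}(x),\ \gamma^{\,b}g^{\mathrm{pos}(x)}\bmod M\big)&\text{if }x\notin D,\\(1+b,\ x,\ 0)&\text{if }x\in D.\end{cases}$$
Both maps are injective, because $Q$ is less than the order of $g$. Take $M$, $\gamma$ and the residues $g^{2^i}\bmod M$, $i<6\lambda$, as parameters. A balanced tree of modular multiplications then gives shallow circuits for both maps. By Lemma 1(b), for $\rho\sim\mathcal F$ we can compute
$$x_0=L(\rho\circ u_0),\qquad x_1=L(\rho\circ u_1).$$

**Claim.** *With probability at least $2/3$ over $\rho\sim\mathcal F$, we have $x_0\in X\setminus D$ and $x_0=\pi^ax_1$.*

*Proof.* For the analysis only, let $u_2(x)=u_1(\pi^{-a}x)$. Then $\rho\circ u_2=\pi^a(\rho\circ u_1)$, so Proposition 2(a) gives $L(\rho\circ u_2)=\pi^ax_1$. Let
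$$B=D\cup\{x\in X\setminus D:\mathrm{pos}(x)<a\}.$$
We compare $u_2$ with $u_0$.

- If $x\notin B$, then $\mathrm{pos}(\pi^{-a}x)=\mathrm{pos}(x)-a$, and so $u_2(x)=u_0(x)$.
- If $x\in B\setminus D$, then $\mathrm{pos}(\pi^{-a}x)=\mathrm{pos}(x)-a+Q$. The last component of $u_2(x)$ is thus $g^e$ with $Q\le e<Q+a\le2^{6\lambda}$. As $u_0$ uses only exponents below $Q$, the address $u_2(x)$ is not a value of $u_0$.
- If $x\in D$, the first component of $u_2(x)$ is 2, so again it is not a value of $u_0$.

Both maps are injective. Hence, for a uniformly random $\rho$, the pair $(\rho\circ u_0,\rho\circ u_2)$ is distributed exactly as $(\omega,\omega^B)$.

On each orbit of $\pi$ in $X\setminus D$, the map $\mathrm{pos}$ takes every value once. Therefore
$$|B|/|X|\le2^{-2\lambda}+a/Q\le2^{-2\lambda}+2^{-\lambda-9}.$$
Stability gives $\eta(B)\le1/4+2^{-\lambda}+2^{-9}$. Together with (1), this shows that the event of the Claim has probability at least $3/4-2^{-9}-o(1)\ge0.7$ for a uniformly random $\rho$. By Lemma 1(a), it has probability at least $0.69$ for $\rho\sim\mathcal F$. ∎

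When the event of the Claim occurs, Lemma 2 and $a<Q$ give
$$a=\big(\mathrm{pos}(x_0)-\mathrm{pos}(x_1)\big)\bmod Q.$$
The primes $p$ and $q$ are then the roots of $z^2-az+M$. The whole circuit has size $\mathrm{qp}(n)$ and succeeds with probability at least $2/3-o(1)\ge1/2$.

In both cases we have a factoring circuit of size $2^{\lambda^{o(1)}}$, for arbitrarily large $\lambda$. This contradicts Assumption F and proves Theorem 1. ∎

## Proofs of the Tractability Theorems

For a linear order $\sigma$ on $V$, define two sets. Each is obtained from $V$ by going through the actions in the order $\sigma$ and deleting an action whenever a condition is preserved. For $W_\sigma$ the condition is $\psi(W)=1$, and for $U_\sigma$ it is $\psi(V\setminus U)=0$. By monotonicity, $W_\sigma$ is a backing and $U_\sigma$ is a blocker. Both are computed in polynomial time from values of $\psi$.

**Proof of Theorem 2.**

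*Extensional and anonymous.* The test naming all NESS-causes is impartial and adequate.

*Extensional and polynomial.* Let $\sigma$ be the natural order on $V$. Name the members of $W_\sigma\cup U_\sigma$, and record a pivot $Y_u$ for each, as in Section 3. Then repeat the following step while possible. Find the lexicographically first pair of a named action $u$ and an unnamed action $v$ such that the image of $Y_u$ under the transposition $(u\,v)$ is a pivot for $v$. Name $v$ and record this pivot.

There are at most $|V|$ steps. Only values of $\psi$ are used, so the test is extensional. Every named action has a pivot, and so is a NESS-cause. If $(u\,v)\psi$ is equivalent to $\psi$, the transposition maps pivots for $u$ to pivots for $v$ and conversely. The procedure therefore cannot stop with exactly one of the two named. The test is adequate.

*Anonymous and polynomial.* Renumber the actions by their first occurrence in $\psi$, putting absent actions last. Apply the preceding test and undo the renumbering. This preserves adequacy. The triggers $\psi$ and $\pi\psi$ become the same formula after renumbering, and absent actions are never named. Hence the test is anonymous.

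*All three.* An adequate test names no action absent from the trigger, since such an action has no pivot. It names some action in every case, since backings are non-empty. Corollary 1 applies. ∎

**Proof of Theorem 3.** The test cuts a list of estimated weights at a gap. Rounding away from estimated values is a familiar device (compare Saks and Zhou, 1999). Here the cut must also be independent of the length of the trigger, so we revise it in stages that eventually stop changing it.

Fix $V=[N]$. For a case on $V$, let $\mu_v$ be the probability that $v\in W_\sigma\cup U_\sigma$ for a uniformly random order $\sigma$. Put $\tau_j=2^{-j}/(N(N+1))$ for $j\ge0$.

Fewer than $2^{2^j+1}$ cases have size at most $2^j$. By Hoeffding's inequality and a union bound, there is a list $\Sigma_j$ of $O(\tau_j^{-2}(2^j+N))$ orders with the following property. If $\mu^j_v$ denotes the frequency of the event $v\in W_\sigma\cup U_\sigma$ along $\Sigma_j$, then
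$$\|\mu^j-\mu\|_\infty\le\tau_j/8\quad\text{for every case on }V\text{ of size at most }2^j.\tag{3}$$
Fix these lists once and for all. The vector $\mu^j$ is defined for cases of every size, and depends only on the function computed by the trigger.

For $A\subseteq V$ and $\nu\in[0,1]^V$, define
$$\mathrm{gap}(A,\nu)=\min\big(\{1/N\}\cup\{\nu_v:v\in A\}\big)-\max\big(\{0\}\cup\{\nu_v:v\notin A\}\big).$$
Changing $\nu$ by at most $\delta$ in each coordinate changes the gap by at most $2\delta$. The values $\nu_v$ divide $[0,1/N]$ into at most $N+1$ intervals. Let $\beta$ be the right end of the first of them whose length is at least $\tau_0$, and let $A(\nu)=\{v:\nu_v\ge\beta\}$. Then $\mathrm{gap}(A(\nu),\nu)\ge\tau_0$.

Set $A_0=A(\mu^0)$, and for $j\ge1$ set
$$A_j=\begin{cases}A_{j-1}&\text{if }\mathrm{gap}(A_{j-1},\mu^j)\ge\tau_j,\\A(\mu^j)&\text{otherwise.}\end{cases}$$
In both cases $\mathrm{gap}(A_j,\mu^j)\ge\tau_j$. When $2^j\ge|\chi|$, (3) gives
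$$\mathrm{gap}(A_j,\mu^{j+1})\ge\tau_j-2\Big(\frac{\tau_j}{8}+\frac{\tau_j}{16}\Big)>\tau_{j+1},$$
so $A_{j+1}=A_j$. The sequence is therefore constant from $j=\lceil\log|\chi|\rceil$ onwards. Let $R$ name the members of its eventual value $A$.

Equivalent triggers give the same sequence, so $R$ is extensional. Only the lists $\Sigma_j$ with $j\le\lceil\log|\chi|\rceil$ are needed, so $R$ has circuits of polynomial size.

By (3), $\mathrm{gap}(A,\mu)>0$. This has three consequences.

- Every named action has $\mu_v>0$, and so is a NESS-cause.
- Every unnamed action has $\mu_v<1/N$. By a union bound, $W_\sigma\cup U_\sigma\subseteq A$ for some $\sigma$, so $A$ contains a backing and a blocker.
- Actions with equal values of $\mu$ receive the same verdict. If $\pi\psi$ is equivalent to $\psi$, then $\mu_{\pi(v)}=\mu_v$ for all $v$.

Thus $R$ is adequate and respects every symmetry of every case. ∎
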